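# HOW SECRET MUST A PRIVACY-AMPLIFYING SKETCH BE? THE EXACT COST OF LEAKED BITS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Sketched Gaussian Mechanism releases $Rx+z$ and gains privacy by keeping the $b\times d$ Gaussian sketch $R$ from the server. Guarantees are known when $R$ is fully hidden or when whole rows are exposed. We ask what survives if the server may exchange $k$ arbitrary bits with an accomplice who holds all of $R$.

We give two answers. First, for one release and inputs of equal norm, the Rényi privacy loss is at most that of a *public* sketch whose signal is attenuated by $\sqrt{1-4^{-k/b}}$. This holds at every noise level and every order up to a critical one, and a single message attains it with logarithmically many extra bits. Above the critical order, one bit makes the loss unbounded. Second, leakage does not compose. If the accomplice holds the sketches of all $T$ rounds and inputs of norm $\tau$ are chosen adaptively, the loss at subcritical order $\alpha$ is at most $4\alpha\tau^2k\log 2/(b\sigma^2)$ for every $T$, where $\sigma^2$ is the noise variance. The constant is sharp.

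## 1 INTRODUCTION

In federated learning, random sketches compress client updates, and a sketch unknown to the server also protects them. Li et al. (2025) quantified this for the Sketched Gaussian Mechanism (SGM) and its federated version, Fed-SGM. With a hidden sketch, the release reveals only the norm of the input, and the Rényi privacy loss decays like $1/b$.

Anonymous (2027) observed that such a secret is hard to keep, since every client needs the same matrix. Their Theorem 2.2 shows that privacy degrades gradually as rows of the sketch are exposed. An attacker, however, need not ask for rows. To separate $x$ from $x'$, the $2b$ numbers $Rx$ and $Rx'$ are as useful as the whole matrix, although they may be far fewer than the entries of one row. This suggests measuring exposure in bits and letting the attacker choose them. *How much privacy does each leaked bit of the sketch cost?*

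The nearest tools come from two-party correlation testing. Hadar et al. (2019a; 2019b) bound the Kullback–Leibler (KL) divergence that a conversation can create, but a KL bound does not give the exponential tails needed for differential privacy (DP). Sahasranand and Tyagi (2021) obtain such tails for a single message, when testing against independence with unlimited samples. Neither covers inputs that depend on earlier outputs, as they do in training.

In this paper, we answer the question for one round and for a whole run. First, we determine the Rényi loss of one release on inputs of equal norm, and extend the bound to arbitrary inputs (Section 3). A leak of $k$ bits is worth $b(1-4^{-k/b})$ rows, about $1.39$ rows per bit when $k\ll b$.

Second, as our main result, we show that a leakage budget is paid for only once (Section 4). The accomplice may know all past and future sketches and talk to the server throughout the run, yet the bound does not depend on the number of rounds. Both results follow from a monotonicity formula for Gaussian correlation that remains valid when the correlated directions are chosen adaptively.

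## 2 SGM WITH A LEAKY SKETCH

On input $x\in\mathbb R^d$, SGM releases $Y=Rx+z$, where $R\in\mathbb R^{b\times d}$ has i.i.d. $\mathcal N(0,1/b)$ entries and $z\sim\mathcal N(0,\sigma^2I_b)$. In Fed-SGM, $x$ is a sum of $N$ clipped updates and $\sigma^2=N\sigma_g^2$. Logarithms are natural.

**Definition 2.1 ($k$-bit conversation).** The server sees the releases, and an *accomplice* sees the sketches. They exchange messages using shared and private coins, and the transcript so far determines who speaks next. The conversation has $k$ *bits* if, for each value of the coins, at most $2^k$ transcripts are possible. It is *one-way* if only the accomplice speaks.

The strategies may be tailored to a pair of neighboring datasets, but do not depend on which one is in use. The server's *view* consists of the releases, the transcript and its coins. If $p$ and $q$ are the densities of the view under the two datasets, we write

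$$D_\alpha=\frac1{\alpha-1}\log\int p^\alpha q^{1-\alpha},\qquad\alpha>1 .$$

A uniform bound on $D_\alpha$ gives $\big(D_\alpha+\frac{\log(1/\delta)}{\alpha-1},\delta\big)$-DP (Mironov, 2017).

*Remark 2.2.* Two features of the model are necessary.

- The server's bits must be counted. An accomplice who sees $Y$ for free can run the best public-sketch test and send its one-bit verdict. The model therefore covers a compromised sketch generator or a side channel, but not a client who colludes after receiving the broadcast.
- The sketch must be truly random. If it is expanded from a seed of at most $k$ bits, the accomplice can send the seed.

## 3 ONE ROUND: THE EXACT EXCHANGE RATE

Fix inputs $x\ne x'$ and define

$$\kappa=\frac{\alpha(\alpha-1)\|x-x'\|^2}{b\sigma^2},\qquad\theta=1-4^{-k/b},\qquad\rho=\frac{\max\{\|x\|,\|x'\|\}}{\sigma\sqrt b}.$$

We begin with inputs of equal norm. A hidden sketch makes them indistinguishable, so all the loss is due to leakage.

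**Theorem 3.1 (Privacy under leakage).** *If $\|x\|=\|x'\|$ and $\kappa\le1$, every $k$-bit conversation satisfies*

$$D_\alpha\le\mathcal E_\alpha(k):=-\frac{b}{2(\alpha-1)}\log(1-\kappa\theta).$$

**Theorem 3.2 (Matching attacks).** *Let $b\ge3$ and $k\ge1$, and let $x\neq x'$ be arbitrary.*

1. *If $\kappa\le1$ and $0<\epsilon<1$, some one-way conversation with $k+O\big(\log\frac{b\alpha(1+\rho)}{\epsilon(1-\kappa\theta)}\big)$ bits has $D_\alpha\ge\mathcal E_\alpha(k)+\frac{\log(1-\epsilon)}{\alpha-1}$.*
2. *If $\kappa>1$, then $D_\alpha$ is unbounded over one-way conversations with one bit.*

*Remark 3.3.* A public sketch has loss $-\frac b{2(\alpha-1)}\log(1-\kappa)$. Thus $k$ leaked bits act like publishing the sketch and multiplying $x-x'$ by $\sqrt\theta$. Interaction saves the attacker at most logarithmically many bits. The transition at $\kappa=1$ is abrupt: the bound there is $k\log2/(\alpha-1)$, and at every higher order the worst case is infinite.

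For arbitrary inputs we obtain the counterpart, for bits, of the hybrid row bound of Anonymous (2027).

**Theorem 3.4 (Hybrid bound).** *If $\xi:=4\rho+5\alpha^2\rho^2<1$, every $k$-bit conversation satisfies*

$$D_\alpha\le\frac1{1-\xi}\Bigg[\underbrace{\frac{\alpha\|x-x'\|^2}{2\sigma^2}\big(1-4^{-k/b}\big)}_{\text{leakage term}}+\underbrace{\frac{\alpha(\|x\|^2-\|x'\|^2)^2}{4b\sigma^4}}_{\text{norm term}}\Bigg].$$

*Remark 3.5.* Averaged over the sketch, the known-rows term of Anonymous (2027) is $\frac{\alpha\|x-x'\|^2}{2\sigma^2}\cdot\frac{b_{\mathsf{kn}}}b$, where $b_{\mathsf{kn}}$ rows are exposed. Comparison gives the exchange rate $b_{\mathsf{kn}}=b(1-4^{-k/b})\le2k\log2$. Neither leading constant can be reduced. The first is forced by Theorem 3.2, and the second is the first-order loss without leakage.

The proofs are in Appendices C and D.

## 4 MANY ROUNDS: LEAKAGE DOES NOT COMPOSE

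Round $t\le T$ now releases $Y_t=R_tx_t+z_t$, with independent sketches and noise. The accomplice holds $R_1,\dots,R_T$ from the start. One conversation is spread over the run, on a schedule determined by its transcript. We allow either of two kinds of adaptivity.

**(A)** The conversation is arbitrary, and $x_t$ is any function of the dataset and the server's view so far. This is the usual setting for adaptive composition.

**(B)** The conversation is one-way, and $x_t$ may also depend on $R_1,\dots,R_{t-1}$. This covers Fed-SGM, whose clients update their model using $R_t^\top Y_t$.

In both settings the inputs may use additional independent coins.

### 4.1 Privacy Guarantee

**Theorem 4.1 (One budget for the whole run).** *Suppose all inputs have norm $\tau$ and $4\alpha(\alpha-1)\tau^2\le b\sigma^2$. In setting (A) or (B), for every $T$ and $d$, every $k$-bit conversation satisfies*

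$$D_\alpha\le\frac{4\alpha\tau^2}{b\sigma^2}\,k\log2 .$$

*Remark 4.2.* The constant and the range of orders are both sharp. Use a fixed input $x$ for one dataset and $-x$ for the other. If $k\ge2$ and $bT\ge k^2$, apply Theorem 3.2 to $n=k^2$ released coordinates. Since $-\frac n2\log(1-\kappa(1-4^{-k/n}))\ge\kappa(k-1)\log2$, the bound is attained up to logarithmically many bits.

Clipping bounds the norm without fixing it. Theorem 4.1 still applies if the noise variance is increased by $(\tau^2-\|x_t\|^2)/b$, as shown in Appendix E. Without this padding, we obtain the following.

**Corollary 4.3 (Clipped inputs).** *Suppose $\|x_t\|\le\tau$ and $2\le\alpha\le\sigma\sqrt b/(8\tau)$. In setting (A) or (B),*

$$D_\alpha\le\alpha\left(\frac{17\tau^2k}{b\sigma^2}+\frac{4T\tau^4}{b\sigma^4}\right).$$

Hence about $T\tau^2/\sigma^2$ bits can leak before the hidden-sketch guarantee worsens by more than a constant factor.

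### 4.2 A Monotonicity Formula

Let $X=(G_1,\dots,G_T)$ consist of independent standard Gaussian $b\times d$ matrices. A *policy* $v$ is a sequence of Borel unit vectors $v_t=v_t(Y_{<t})\in\mathbb R^d$. For $|r|<1$, let $P^v_r$, with density $p_r^v$, be the law of $(X,Y)$ when

$$Y_t=rG_tv_t+\sqrt{1-r^2}\,Z_t,\qquad Z_t\sim\mathcal N(0,I_b)\text{ independent}.$$

Both marginals are standard Gaussian, and $P_0^v$ is their product. A function is *separable* if it is the sum of a function of $X$ and a function of $Y$.

**Theorem 4.4 (Monotonicity).** *Let $A,B$ be Borel sets of positive measure, and let $\Psi_0,\Psi_1$ be separable and bounded on $A\times B$. For any policy $v$, put*

$$u(r)=(1-r^2)\log\mathbb E_{P^v_r}\left[\mathbf 1_{A\times B}\exp\frac{\Psi_0+r\Psi_1}{1-r^2}\right].$$

*Then $(u(r)-u(0))/r$ is nondecreasing on $(-1,1)$.*

Each transcript of a conversation is a product set $A\times B$, and the two datasets correspond to correlations $r$ and $-r$. The theorem bounds the contribution of a transcript by a power of its probability at correlation $(2\alpha-1)r$. Those probabilities sum to one.

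*Remark 4.5.* Take $T=d=1$ and $\Psi_0=\Psi_1=0$. Comparison with correlation near $1$ gives $P_r(A\times B)\le P_0(A\times B)^{1/(1+r)}$ for $r>0$, which is the set form of hypercontractivity (Nelson, 1973). If $A=-A$, comparing $r$ with $-r$ gives $P_r(A\times B)\ge P_0(A\times B)^{1/(1-r^2)}$, which is the set form of the improved reverse inequality of Nakamura and Tsuji (2024).

## 5 NUMERICAL RESULTS

Table 1 evaluates Theorem 4.1 at $b=4\times10^5$, $\tau=1$ and $\sigma=0.1013$, values taken from the EMNIST configuration of Anonymous (2027). It concerns one input of norm $\tau$ per round and uses no amplification by subsampling. For comparison, a public sketch allows a KL divergence of about $195$ in a single round.

**Table 1:** Guarantees at $\delta=10^{-5}$, valid for any number of rounds.

| Leaked bits $k$ | Equivalent rows | Bound on $D_\alpha/\alpha$ for $\alpha\le32$ | $\epsilon$ |
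|---|---|---|---|
| 32 | 44 | 0.022 | 1.02 |
| 256 | 355 | 0.173 | 3.00 |
| 1024 | 1420 | 0.692 | 6.34 |

## 6 CONCLUSION

A hidden Gaussian sketch tolerates arbitrary bounded leakage. Each bit costs at most $2\log2$ rows, and the cost is paid once over the run. Two questions remain open. For unequal norms, our bounds are not exact. Our multi-round theorem also does not cover a two-way conversation combined with inputs that depend directly on earlier sketches.

## A RELATED WORKS

**Privacy from Hidden Projections.** Blocki et al. (2012) showed that a secret Gaussian projection can provide DP. Later analyses include Lev et al. (2025), Li et al. (2025) and Hu et al. (2026). The row model of Anonymous (2027) is the only treatment we know of a partly exposed sketch.

**Leakage Resilience.** Bounding the length of a leak, without restricting its form, is standard in cryptography (Dziembowski, 2006; Akavia et al., 2009). Dodis et al. (2012) study DP with biased random bits.

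**Distributed Correlation Testing.** Testing under a communication constraint goes back to Ahlswede and Csiszár (1986). Rahman and Wagner (2012) bound one-way Gaussian Stein exponents. We borrow the common-randomness shift in Appendix C from Hadar et al. (2019a). The pairing of forward and reverse hypercontractivity in setting (B) follows Sahasranand and Tyagi (2021), and our attack is a random quantizer similar to theirs.

**Functional Inequalities.** For one round, Lemma B.1 is a single-transcript form of the symmetric strong data-processing inequality (Liu et al., 2017; Hadar et al., 2019a), and is closely related to Courtade (2016). We use that case as a tool and claim no novelty for it. Conditioning on one party's past and the other's future is the usual tensorization device in those works, and we show that it also accommodates adaptive policies. Chakrabarti and Regev (2012) compared the probabilities of a product set at correlations $0$ and $\pm r$.

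## B PROOF OF THE MONOTONICITY FORMULA

Write $\omega=1-r^2$ and $\Phi(s)=s\log s$, and let $\gamma$ denote standard Gaussian measure. Direct differentiation gives

$$\partial_r\log p_r^v=\sum_t\ell_r(G_tv_t,Y_t),\qquad\ell_r(h,y)=\frac{\langle h-ry,\,y-rh\rangle}{\omega^2}+\frac{br}\omega .$$

**Lemma B.1.** *Let $f(X),g(Y)\ge0$ be bounded, and suppose $S=fg\,P_r^v$ is a probability measure. Let $K=\mathrm{KL}(S\|P_r^v)$, and let $K_X,K_Y$ be the divergences of the marginals. Put $K_{X|Y}=K-K_Y$, $K_{Y|X}=K-K_X$ and $\Theta=\mathbb E_S\,\partial_r\log p^v_r$. Then*

$$\omega K_X\le K_{X|Y}+r^2K_{Y|X}+r\omega\Theta.\tag{1}$$

*Proof.* Unmarked expectations are under $P_r^v$. Every term is continuous under bounded a.e. convergence of $f$ and $g$. We may therefore assume that both are bounded away from zero and, in Step 1, smooth with bounded derivatives. Note that

$$K_{X|Y}=\mathbb E_S\log\frac f{\mathbb E[f|Y]},\qquad K_{Y|X}=\mathbb E_S\log\frac g{\mathbb E[g|X]}.$$

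**Step 1: $T=d=1$.** We may take $v_1=1$. Let $H_s$ denote convolution with $\mathcal N(0,sI)$. Differentiating $s\mapsto H_s\Phi(H_{c-s}f)$ gives

$$H_c\Phi(f)-\Phi(H_cf)=\frac c2\int_0^1H_{ct}\left(\frac{\|\nabla H_{c(1-t)}f\|^2}{H_{c(1-t)}f}\right)dt.\tag{2}$$

For $t\in[0,1]$, take independent $\zeta\sim\mathcal N(0,tI)$, $\zeta'\sim\mathcal N(0,(1-t)I)$ and $N,N'\sim\gamma$. Set

$$U=\zeta+r\zeta',\quad V=r\zeta+\zeta',\quad X=U+\sqrt{\omega(1-t)}\,N,\quad Y=V+\sqrt{\omega t}\,N'.$$

Then $(X,Y)\sim P_r$. Define $f_t=H_{\omega(1-t)}f$ and $g_t=H_{\omega t}g$, together with

$$\mu=\nabla\log f_t(U),\qquad\nu=\nabla\log g_t(V),\qquad[\phi]_t=\mathbb E[f_t(U)g_t(V)\phi].$$

Given $Y$, we have $U\sim\mathcal N(rY,\omega tI)$. Evaluate (2) with $c=\omega$ at $rY$, multiply by $g(Y)$, and take expectations. Since $\mathbb E[g(Y)|\zeta,\zeta']=g_t(V)$, this gives the first identity below. The second is symmetric.

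$$K_{X|Y}=\frac\omega2\int_0^1[\|\mu\|^2]_t\,dt,\qquad K_{Y|X}=\frac\omega2\int_0^1[\|\nu\|^2]_t\,dt.\tag{3}$$

Next, $K_X=\mathbb E\,\Phi(\varphi(X))$, where $\varphi=f\cdot\mathbb E[g|X]$ has mean one. Because $Y-rX$ is independent of $(\zeta,X)$,

$$H_{1-t}\varphi(\zeta)=\mathbb E[f(X)g(Y)\mid\zeta]=\mathbb E_{\zeta'}[f_t(U)g_t(V)].$$

The gradient of this expression in $\zeta$ is $\mathbb E_{\zeta'}[f_t(U)g_t(V)(\mu+r\nu)]$. Identity (2) for $\varphi$, with $c=1$ at the origin, and Cauchy–Schwarz yield

$$K_X\le\frac12\int_0^1[\|\mu+r\nu\|^2]_t\,dt.\tag{4}$$

Finally, integrating by parts once in each variable gives

$$[\langle\mu,\nu\rangle]_t=\mathbb E\langle\nabla f(X),\nabla g(Y)\rangle=\mathbb E[fg\,\ell_r]=\Theta.$$

Expanding the square in (4) and using (3) proves (1).

**Step 2: $T=1$, any $d$.** Under $P_r^v$, the matrix $C=G_1(I-v_1v_1^\top)$ is independent of $(G_1v_1,Y)$. Apply Step 1 conditionally on $C$ and average under $S$. Then add

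$$\omega\,\mathrm{KL}(S_C\|P_C)\le\mathbb E_S\,\mathrm{KL}(S_{C|Y}\|P_C),$$

which holds by convexity. The chain rule gives (1).

**Step 3: Any $T$.** Define

$$W_t=(Y_{<t},G_{>t}),\qquad F_t=\mathbb E[f|Y_{\le t},G_{>t}],\qquad\Gamma_t=\mathbb E[g|Y_{\le t},G_{>t}].$$

The factorization of $p_r^v$ over rounds shows that, given $W_t$:

- $(G_t,Y_t)$ has the one-round law with the known direction $v_t$;
- $G_{<t}$ is independent of $(G_t,Y_{\ge t})$;
- $Y_{>t}$ depends on $(G_t,Y_t)$ only through $Y_t$.

Hence $\mathbb E[fg|W_t,G_t,Y_t]=F_{t-1}\Gamma_t$. For fixed $W_t$, this is a function of $G_t$ times a function of $Y_t$. Moreover, $\mathbb E[F_{t-1}|W_t,Y_t]=F_t$ and $\mathbb E[\Gamma_t|W_t,G_t]=\Gamma_{t-1}$. Applying Step 2 conditionally on $W_t$ gives

$$\omega\,\mathbb E_S\mathrm{KL}(S_{G_t|W_t}\|\gamma)\le\mathbb E_S\left[\log\frac{F_{t-1}}{F_t}+r^2\log\frac{\Gamma_t}{\Gamma_{t-1}}+r\omega\,\ell_r(G_tv_t,Y_t)\right].$$

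Sum over $t$. The right side telescopes to the right side of (1). By convexity and the chain rule, the left side is at least $\omega\sum_t\mathbb E_S\mathrm{KL}(S_{G_t|G_{>t}}\|\gamma)=\omega K_X$. □

*Proof of Theorem 4.4.* The density $p_r^v$ and its $r$-derivatives have Gaussian envelopes, locally uniformly in $r$, so $u$ is smooth. Fix $r$ and let $S$ be proportional to $\mathbf 1_{A\times B}e^{(\Psi_0+r\Psi_1)/\omega}P_r^v$. Then

$$u(r)=\mathbb E_S[\Psi_0+r\Psi_1]-\omega K,\qquad u'(r)=\mathbb E_S\Psi_1+2rK+\omega\Theta .$$

Apply the Gibbs variational principle to the product of the marginals of $S$. Since $\Psi_0$ is separable, it gives $u(0)\ge\mathbb E_S\Psi_0-K_X-K_Y$. Therefore

$$\begin{aligned}ru'(r)-u(r)+u(0)&\ge(1+r^2)K-K_X-K_Y+r\omega\Theta\\&=K_{X|Y}+r^2K_{Y|X}-\omega K_X+r\omega\Theta\ \ge\ 0\end{aligned}$$

by Lemma B.1. The left side is $r^2$ times the derivative of $(u(r)-u(0))/r$, and this quotient extends continuously to $r=0$. □

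We now bound the contribution of one transcript. For $0<r<1/(2\alpha-1)$, set

$$s=(2\alpha-1)r,\qquad w=\frac{1-s^2}{\omega},\qquad\text{so that}\quad1-w=\frac{4\alpha(\alpha-1)r^2}\omega.\tag{5}$$

**Lemma B.2.** *Let $v,v'$ be policies. Let $p=e^{\psi_+}p_r^v$ and $q=e^{\psi_-}p_{-r}^{v'}$ be probability densities, with $\psi_\pm$ continuous and separable. Write $p_A(y)=\int_Ap(x,y)\,dx$, define $q_A$ likewise, and put $\bar P=\frac{\alpha P_s^v+(\alpha-1)P_s^{v'}}{2\alpha-1}$. For all Borel sets $A,B$,*

$$\mathcal J:=\int_Bp_A^\alpha q_A^{1-\alpha}\,dy\le\Big(\mathbb E_{\bar P}\big[\mathbf 1_{A\times B}\,e^{(\alpha\psi_+-(\alpha-1)\psi_-)/w}\big]\Big)^w .$$

*Proof.* Null sets contribute nothing. By Fatou's lemma we may take $A$ bounded. By monotone convergence we may take $B$ bounded, with $L=\log(p_A/q_A)$ bounded on $B$. Choose $\Psi_0,\Psi_1$ so that

$$\Psi_0+r\Psi_1=\omega\big(\psi_++(\alpha-1)L\big),\qquad\Psi_0-r\Psi_1=\omega(\psi_-+\alpha L).$$

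Then $\Psi_0+s\Psi_1=\omega(\alpha\psi_+-(\alpha-1)\psi_-)$.

Let $u,\tilde u$ be the functions of Theorem 4.4 for $v,v'$. We have $u(r)=\tilde u(-r)=\omega\log\mathcal J$ and $u(0)=\tilde u(0)$. Monotonicity gives

$$u(r)\le u(0)+\tfrac rs\big(u(s)-u(0)\big),\qquad\tilde u(-r)\ge u(0)-\tfrac rs\big(\tilde u(s)-u(0)\big).$$

Combine these with weights $\alpha$ and $1-\alpha$. The term $u(0)$ cancels, leaving

$$\omega\log\mathcal J\le\frac{\alpha u(s)+(\alpha-1)\tilde u(s)}{2\alpha-1}.$$

Concavity of the logarithm finishes the proof. □

## C ONE-ROUND UPPER BOUNDS

From now on, set $G=\sqrt bR$, divide releases by $\sigma$, and divide inputs by $\sigma\sqrt b$. Then $Y=Gx+Z$ with $G$ and $Z$ standard Gaussian. Write $\mathcal I=e^{(\alpha-1)D_\alpha}$.

If a variable has the same law under both datasets, data processing bounds $\mathcal I$ by the average of its conditional values given that variable. We may therefore fix all coins. Each transcript $\pi$ then corresponds to a product set $A_\pi\times B_\pi$, and these sets partition the space of sketches and releases.

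**Proposition C.1.** *Suppose the accomplice sees $X\in\mathbb R^b$ and the server sees $Y\in\mathbb R^b$. Let the pairs $(X_i,Y_i)$ be i.i.d. centered Gaussian, with precision matrix $J_+$ or $J_-$ under the two datasets. Assume $J_\pm$ has off-diagonal entry $\mp\lambda$, where $\lambda>0$, and that $J_\alpha=\alpha J_++(1-\alpha)J_-$ is positive definite. Every $k$-bit conversation satisfies*

$$\mathcal I\le\left(\frac{(\det J_+)^\alpha(\det J_-)^{1-\alpha}}{\det J_\alpha+4\alpha(\alpha-1)\lambda^24^{-k/b}}\right)^{b/2}.$$

*Proof.* Call the numerator $\Delta$ and the two terms of the denominator $\Delta_1,\Delta_2$. Put $w=\Delta_1/(\Delta_1+\Delta_2)$ and choose $r$ by (5). Rescaling $X$ changes neither $w$ nor the claim, so assume $\lambda=r/\omega$. The two densities $p,q$ then have the form required by Lemma B.2, with $T=d=1$ and $v=v'=1$.

Comparing Gaussian densities gives

$$p_s^w=C\,p_r^\alpha p_{-r}^{1-\alpha},\qquad C=\big[(4\pi^2\omega)^{1-w}w^{-w}\big]^{b/2}.$$

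Lemma B.2 and concavity of $t\mapsto t^w$ now yield

$$\mathcal I\le C\sum_\pi\Big(\int_{A_\pi\times B_\pi}(p^\alpha q^{1-\alpha})^{1/w}\Big)^w\le C\,2^{k(1-w)}\Big(\int(p^\alpha q^{1-\alpha})^{1/w}\Big)^w.$$

The last factor equals $(2\pi)^{-b}\Delta^{b/2}(2\pi w)^{bw}\Delta_1^{-bw/2}$. Thus

$$\mathcal I^{2/b}\le\Delta\,(w/\Delta_1)^w\,(\omega4^{k/b})^{1-w}.$$

By (5), $\omega4^{k/b}=(1-w)/\Delta_2$. Both this and $w/\Delta_1$ equal $1/(\Delta_1+\Delta_2)$. □

*Proof of Theorem 3.1.* Define

$$v=\frac{x-x'}{\|x-x'\|},\qquad h=Gv,\qquad a=\frac{\|x-x'\|}2,\qquad c=\frac{\langle x+x',v\rangle}2 .$$

The inputs are $x_\perp+(c\pm a)v$ for a common $x_\perp\perp v$. Moreover, $\kappa=4\alpha(\alpha-1)a^2$ and $4ca=\|x\|^2-\|x'\|^2$. Conditioning on $G(I-vv^\top)$ and subtracting $Gx_\perp$ from $Y$ reduces the problem to

$$X=h,\qquad Y=(c\pm a)X+Z.\tag{6}$$

Equal norms mean $c=0$. Then $\lambda=a$, $\det J_\pm=1$ and $\det J_\alpha=1-\kappa$. For $\kappa<1$, Proposition C.1 gives $\mathcal I\le(1-\kappa\theta)^{-b/2}$. For $\kappa=1$, approach $\alpha$ from below and use Fatou's lemma. □

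*Proof of Theorem 3.4.* Start from (6), where $|c|+a\le\rho<1/5$. Let $\varsigma\in\{\pm1\}$ satisfy $\varsigma c=|c|$.

**Step 1: Remove a common component.** For $0\le p\le|c|$, subtract $p\,(1,c+\varsigma)^\top(1,c+\varsigma)$ from both covariance matrices. The remainders $\Sigma_\pm$ have off-diagonal entries $e\pm a$ and determinants $d_\pm=d_0(1\pm\eta)$, where

$$e=c(1-p)-\varsigma p,\qquad d_0=1-p(2+a^2)\ge1-2\rho,\qquad\eta=\frac{2\varsigma pa}{d_0}.$$

Since $d_0|\eta|\le2|c|a\le\rho^2/2$, both remainders are positive definite. The subtracted part is an independent Gaussian summand with the same law under both datasets, so we condition on it.

The function $\varsigma ed_0-2pa^2$ is nonnegative at $p=0$ and nonpositive at $p=|c|/(1+|c|)$. Choose $p$ at a zero. Then $e=a\eta$, so $J_\pm=\Sigma_\pm^{-1}$ has off-diagonal entry $\mp a/d_0$.

**Step 2: Apply Proposition C.1.** Let $m=2\alpha-1$. From $\det(\Sigma_+-\Sigma_-)=-4a^2$ we get

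$$\det J_\alpha=\frac{\det(\alpha\Sigma_-+(1-\alpha)\Sigma_+)}{d_+d_-}=\frac{d_0(1-m\eta)-\kappa}{d_+d_-}.$$

The last numerator is at least

$$E:=d_0(1-m|\eta|)-\kappa\ge1-2\rho-\alpha\rho^2-4\alpha(\alpha-1)\rho^2>0.$$

The lower diagonal entry of $J_\alpha$ is $(1-p)d_0(1-m\eta)/(d_+d_-)>0$, so $J_\alpha$ is positive definite. The proposition gives

$$\frac2b\log\mathcal I\le\chi(\eta)-\log\left(1-\frac{\kappa\,[1-(1-\eta^2)(1-\theta)]}{d_0(1-m\eta)}\right),\qquad\chi(\eta)=\log\frac{(1+\eta)^{1-\alpha}(1-\eta)^\alpha}{1-m\eta}.$$

**Step 3: Simplify.** The second term is at most $\kappa(\theta+\eta^2)/E$. Also $\chi(0)=0$ and $\chi'(\eta)=\frac{4\alpha(\alpha-1)\eta}{(1-\eta^2)(1-m\eta)}$, so $\chi(\eta)\le\frac{2\alpha(\alpha-1)d_0\eta^2}{(1-\eta^2)E}$. Using $d_0>3/5$ and $|\eta|\le\rho^2$,

$$D_\alpha\le\frac{\alpha b}E\left[2a^2\theta+\eta^2\Big(\frac{d_0}{1-\eta^2}+2a^2\Big)\right]\le\frac{1+4\rho^2}{Ed_0}\,\alpha b\,(2a^2\theta+4c^2a^2).$$

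The lower bounds on $E$ and $d_0$ give $(1+4\rho^2)/(Ed_0)\le1/(1-\xi)$. Restoring units proves the claim. □

## D MATCHING ATTACKS

In a one-way conversation the message has the same law under both datasets, so $\mathcal I$ is the average of its conditional values. Suppose a message certifies that $\langle e,Gx\rangle\ge s_+$ and $\langle e,Gx'\rangle\le s_-$ for a known unit vector $e$. Put $t=\max\{s_+-s_-,0\}$ and $\phi=\exp(t\langle e,Y\rangle)$. Conditionally on that message, Hölder's inequality gives

$$\int p^\alpha q^{1-\alpha}\ge(\mathbb E_p\phi^{\alpha-1})^\alpha(\mathbb E_q\phi^\alpha)^{1-\alpha}\ge\exp\frac{\alpha(\alpha-1)t^2}2.\tag{7}$$

*Proof of Theorem 3.2.* Keep $h,a,c,x_\perp$ from Appendix C.

**Part 1.** Set

$$\Lambda^2=1+\frac{6b\rho^2}{\epsilon(1-\kappa\theta)},\qquad\eta=\frac\epsilon{24\alpha^2\Lambda^2}.$$

The parties share $\lceil2^{k+1}b/\eta^2\rceil$ independent uniform unit vectors $e_j\in\mathbb R^b$. The accomplice looks for an index with

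$$(1-\eta)\sqrt\theta\le\langle e_j,h\rangle/\|h\|\le\sqrt\theta.$$

This ratio has density at least $\frac12(1-y^2)^{b/2}$ at $y\in[-1,1]$, and $\sqrt\theta\ge1/b$. Each index therefore succeeds with probability at least $\eta2^{-k}/(2b)$. Given $G$, the search fails with probability at most $\exp(-1/\eta)\le\eta$.

Let $\mathcal A=\{\|Gx\|,\|Gx'\|\le\Lambda\}$. If the search succeeds and $\mathcal A$ holds, the accomplice sends $j$, the value $\langle e_j,Gx\rangle$ rounded down, and $\langle e_j,Gx'\rangle$ rounded up, both to multiples of $\eta$. Otherwise it sends a failure symbol. This takes $k+O(\log(b\Lambda/\eta))$ bits, as claimed.

Put $t_*=2a\sqrt\theta\|h\|$, which is at most $2\Lambda$ on $\mathcal A$. On success, $t\ge(1-\eta)t_*-2\eta$, and hence $t^2\ge t_*^2-16\eta\Lambda^2$. By (7),

$$\mathcal I\ge(1-\eta)\exp(-8\alpha^2\eta\Lambda^2)\;\mathbb E\big[\mathbf 1_{\mathcal A}\exp(\kappa\theta\|h\|^2/2)\big].$$

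The exponential weight has mean $(1-\kappa\theta)^{-b/2}$, and tilting by it changes the variance of $h$ to $1/(1-\kappa\theta)$. Under the tilt, Markov's inequality gives $\Pr(\mathcal A^c)\le\epsilon/3$. Thus

$$\mathcal I\ge(1-\epsilon/3)^3(1-\kappa\theta)^{-b/2}\ge(1-\epsilon)(1-\kappa\theta)^{-b/2}.$$

**Part 2.** The accomplice reports whether both $M\le h_1\le M+1$ and $|(Gx_\perp)_1|\le1$ hold. This event has probability at least $\exp(-M^2/2-O(M))$. On it, (7) applies to the first coordinate with $t\ge2aM-2\rho-2$. Hence $\mathcal I\ge\exp((\kappa-1)M^2/2-O(M))$, which diverges as $M\to\infty$. □

## E MULTI-ROUND BOUNDS

Let $\rho=\tau/(\sigma\sqrt b)$ and $\kappa=4\alpha(\alpha-1)\rho^2$.

*Proof of Theorem 4.1.* By Fatou's lemma it suffices to treat $\kappa<1$. Fix all coins and divide the normalized releases by $\sqrt{1+\rho^2}$. They become $rG_tv_t+\sqrt{1-r^2}Z_t$, where $r=\rho/\sqrt{1+\rho^2}$ and $v_t$ is the direction of $x_t$. In (5) we then have $1-w=\kappa$, so we must show $\mathcal I\le2^{k(1-w)}$.

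**Setting (A).** Substituting a fixed transcript $\pi$ into the input rule makes each input a function of earlier releases alone. Call the resulting policies $v^\pi$ for the first dataset and $-v'^\pi$ for the second. By induction over the steps of the run, the joint densities of $(\pi,X,Y)$ are

$$\mathbf 1_{A_\pi\times B_\pi}\,p_r^{v^\pi}\qquad\text{and}\qquad\mathbf 1_{A_\pi\times B_\pi}\,p_{-r}^{v'^\pi}.$$

The same strategies can be run at correlation $s$. Therefore $\sum_\pi P_s^{v^\pi}(A_\pi\times B_\pi)=1$, and likewise for $v'^\pi$. Let $\bar P^\pi$ be the mixture in Lemma B.2 for these two policies. The lemma, with $\psi_\pm=0$, and concavity give

$$\mathcal I\le\sum_\pi\bar P^\pi(A_\pi\times B_\pi)^w\le2^{k(1-w)}.$$

**Setting (B).** We use forward and reverse hypercontractivity (Nelson, 1973; Borell, 1982). For $r$-correlated standard Gaussian vectors and $f,g\ge0$, they state that

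$$\|f\|_{p_-}\|g\|_{q_-}\le\mathbb Ef(X)g(Y)\le\|f\|_{p_+}\|g\|_{q_+}\tag{8}$$

whenever $p_+,q_+>1$, $\ 0<p_-,q_-<1$ and $(p_\pm-1)(q_\pm-1)=r^2$. The choices

$$p_\pm=\frac\omega{1\mp rs},\qquad q_\pm=\frac\omega{1\mp r/s}$$

satisfy these conditions.

Inequality (8) also holds for the whole run when $v_t$ is any function of $(G_{<t},Y_{<t})$. For one round, $Y_1$ is an $r$-correlated copy of $G_1$ multiplied by $v_1$. For several rounds, condition on $(G_1,Y_1)$ and use induction. Then apply the one-round case to the partial norms of $f(G_1,\cdot)$ and $g(Y_1,\cdot)$.

The transcript $\pi$ is now an event $A_\pi$ in the sketches alone. Substitute $\pi$ into the input rule, and let $\phi_\pm(y)=\Pr(A_\pi\mid Y=y)$ in the two resulting runs. In each of these runs $Y$ is standard Gaussian, so $\phi_\pm$ are the densities of the view at $(\pi,y)$ with respect to $\gamma$.

With $q^*_\pm=q_\pm/(q_\pm-1)$, duality in (8) gives

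$$\|\phi_+\|_{q_+^*}\le\gamma(A_\pi)^{1/p_+},\qquad\|\phi_-\|_{q_-^*}\ge\gamma(A_\pi)^{1/p_-}.$$

The numbers $\alpha/q_+^*$ and $(1-\alpha)/q_-^*$ are positive and sum to one. Also $\alpha/p_+-(\alpha-1)/p_-=w$. Hölder's inequality therefore yields

$$\mathcal I=\sum_\pi\int\phi_+^\alpha\phi_-^{1-\alpha}\,d\gamma\le\sum_\pi\gamma(A_\pi)^w\le2^{k(1-w)}.\qquad□$$

*Proof of Corollary 4.3.* Let $P,Q$ be the laws of the two views. Let $\tilde P,\tilde Q$ be their laws when round $t$ receives extra noise of variance $\eta_t=\rho^2-\|x_t\|^2$, in normalized units. This amounts to appending the coordinate $\sqrt{\eta_t}$ to $x_t$ and an independent column to $G_t$. The padded inputs have norm exactly $\rho$, so Theorem 4.1 applies. Since $\alpha\rho\le1/8$, it gives

$$D_{4\alpha}(\tilde P\|\tilde Q)\le16\alpha\rho^2k\log2.$$

If $\beta>1$ and $0\le\beta\eta\le1/2$, the order-$\beta$ divergence between $\mathcal N(0,1)$ and $\mathcal N(0,1+\eta)$ is at most $\beta\eta^2/2$ in either direction, because its derivative in $\eta$ is at most $\beta\eta$. Condition on all sketches and coins, and add these divergences over coordinates and rounds by adaptive composition (Mironov, 2017). For $\beta\le4\alpha$, both $D_\beta(P\|\tilde P)$ and $D_\beta(\tilde Q\|Q)$ are at most $\beta Tb\rho^4/2$.

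The weak triangle inequality (Mironov, 2017) states that

$$D_\alpha(P\|Q)\le\frac{\alpha-1/2}{\alpha-1}D_{2\alpha}(P\|P')+D_{2\alpha-1}(P'\|Q)$$

for any law $P'$. Applying it twice, with $\alpha\ge2$ and monotonicity in the order,

$$D_\alpha(P\|Q)\le\tfrac32D_{2\alpha}(P\|\tilde P)+\tfrac32D_{4\alpha}(\tilde P\|\tilde Q)+D_{4\alpha}(\tilde Q\|Q)\le\alpha\big(17\rho^2k+4Tb\rho^4\big).\qquad□$$
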